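# Adaptive FDP control under independence: an asymptotically optimal enlargement of the quantile-binomial procedure

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantile-binomial step-down procedure controls the upper tail of the false discovery proportion (FDP) under independence. We construct a procedure that keeps all of its rejections, on every data set, and has the same finite-sample guarantee under the same assumptions. In concave two-group models, the new procedure rejects the same limiting fraction of hypotheses as an oracle that knows the true nulls. No valid step-down procedure with deterministic critical values does so, and the gain can be an arbitrarily large factor. When the alternative $p$-values are bounded away from 1 and a mild regularity condition holds, the loss to the oracle is of order $\sqrt m$ for $m$ hypotheses. We find its limit distribution and prove a matching lower bound for all valid procedures.

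**Keywords:** multiple testing, false discovery proportion, step-down, adaptive control, uniform improvement.

## 1 Introduction

In a large screening experiment, one wants a long list of discoveries that, with high probability, contains only a small proportion of errors. For independent tests, the standard solution is a step-down procedure based on binomial quantiles. It treats every hypothesis that it has not yet rejected as a possible true null, which is costly when weak effects are numerous. We show that the number of true nulls can be learned from the data without giving up any of its rejections.

### 1.1 Multiple testing setting

Fix $\alpha,\gamma\in(0,1)$. We observe $p$-values $p_1,\dots,p_m\in[0,1]$, with $m\ge2$. An unknown set $\mathcal H_0$ of size $m_0$ indexes the true nulls. All finite-sample results use only the following assumption.

**(I)** The null $p$-values are mutually independent, are independent of the family of non-null $p$-values, and satisfy $\mathbb P(p_i\le t)\le t$ for all $t\in[0,1]$.

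A procedure $R$ maps the $p$-values to a set of rejected indices, and $\mathrm{FDP}(R)=|R\cap\mathcal H_0|/(|R|\vee1)$. We call $R$ *valid at level $\alpha$* if $\mathbb P(\mathrm{FDP}(R)>\gamma)\le\alpha$ for every $\mathcal H_0$ and every distribution satisfying (I).

A *thresholding procedure* has the form $\{i:p_i\le T\}$, where $T$ may depend on the data. We write $N(t)$, $V(t)$ and $S(t)$ for the numbers of all, null and non-null $p$-values in $[0,t]$.

### 1.2 Quantile-binomial procedure

Let $\mathcal B(n,t)$ denote a binomial variable. Put $k_\ell=\lfloor\gamma\ell\rfloor+1$, $n_\ell=m-\ell+k_{\ell-1}$, $t_0=0$ and
$$t_\ell=\max\{t\in[0,1]:\mathbb P(\mathcal B(n_\ell,t)\ge k_\ell)\le\alpha\},\qquad 1\le\ell\le m.$$
The sequence $n_\ell$ is nonincreasing, so $t_\ell$ is nondecreasing. The quantile-binomial procedure is
$$R^Q=\{i:p_i\le t_{\hat\ell}\},\qquad \hat\ell=\max\{0\le\ell\le m: N(t_j)\ge j\text{ for all }j\le\ell\}.$$

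Roquain [18, Theorem 5.2 and Corollary 5.4] proved that $R^Q$ is valid at level $\alpha$. It contains the earlier procedure of Guo and Romano [10], which has $k_\ell$ in place of $k_{\ell-1}$ in $n_\ell$, and that of Lehmann and Romano [12].

### 1.3 Goal and overview of the paper

We seek a valid procedure that contains $R^Q$ and is as powerful as possible. Splitting $\alpha$ between $R^Q$ and an estimator of $m_0$ would lose some rejections of $R^Q$. Moreover, $R^Q$ has error exactly $\alpha$ under the uniform global null, so no part of the level is free in all configurations.

After some preliminaries in Section 2, we prove the following.

- **Uniform improvement** (Section 3). For all $m,\alpha,\gamma$, the procedure $R^\star$ defined below contains $R^Q$ and is valid at level $\alpha$.
- **Oracle power** (Section 4). In concave two-group models, $R^\star$ attains the oracle's limiting fraction of rejections, which can be an arbitrarily large multiple of that of $R^Q$. With probability tending to one, $R^\star$ can also be made to contain any given thresholding procedure valid at level $\alpha-\alpha/(2m)$.
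- **Second-order optimality** (Sections 4 and 5). Under a condition on the support of the alternative, an explicit version of $R^\star$ has the smallest possible loss on the scale $\sqrt m$. The comparison is with all valid procedures, whether or not they contain $R^Q$.

Section 6 discusses the assumptions and related work.

### 1.4 Enlarged quantile-binomial procedure

Let $\mathcal I=\{1\le\ell\le m:k_\ell=k_{\ell-1}\ge3\}$. For $\ell\in\mathcal I$, put
$$e_\ell=\mathbb P(\mathcal B(n_\ell,t_\ell)=k_\ell)\ \max_{j=1,2}\mathbb P\big(\mathcal B(k_\ell,1-t_{\ell-j}/t_\ell)>j\big).$$
Let $\varepsilon$ be the smallest of $\alpha/(2m)$ and these numbers. Appendix A shows that
$$\varepsilon\ge\frac{(\alpha\wedge(1-\alpha))^4}{(m+1)^7}.\tag{1}$$
Set
$$x=\log(4m/\varepsilon),\qquad \Delta=\sqrt{mx/2},\qquad u(y)=y+\sqrt{2xy}+x/3.$$
Thus $x\asymp\log m$ and $\Delta\asymp\sqrt{m\log m}$.

Let $\mathbb T=\{0,1/m,\dots,(m-1)/m\}$. For $K:\mathbb T\to[0,m]$ and $j\in\{0,1,2\}$, define
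$$\nu_j(K)=\min_{\lambda\in\mathbb T}\frac{m-K(\lambda)+(j+1)\Delta}{1-\lambda},\qquad 
s_j(K)=\max\{t\in\mathbb T:u(\nu_j(K)t)\le\gamma(K(t)-j\Delta)\},$$
with $\max\emptyset=0$. We omit the argument when $K=N$. Here $\nu_0$ is an upper confidence bound for $m_0$, and $s_0$ is the threshold given by the corresponding confidence band.

**Algorithm 1.1 (Enlarged procedure $R^\star$).** Fix an auxiliary procedure $R'$ that is valid at level $\alpha-\varepsilon$.

- Step 1: if $\gamma\hat\ell<2$, return $R^Q$.
- Step 2: otherwise, form $R^+=\{i:p_i\le t_{\hat\ell}\vee s_0\}$.
- Step 3: return $R'$ if $R'\supset R^+$ and
$$\exists\,\ell\in\{1,\dots,m\},\ t\in\mathbb T:\quad t_\ell\le t\le s_2\ \text{ and }\ N(t)+2\Delta<\ell.\tag{C}$$
Otherwise return $R^+$.

The choice $R'=\emptyset$ already gives oracle power at first order. The choice made in Section 3.3 gives second-order optimality. Neither requires a tuning parameter.

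## 2 Key concepts and tools

### 2.1 Conditioning on the non-null $p$-values

By (I), it suffices to prove validity when the non-null $p$-values are constants. We assume this in Sections 2.2 and 3. Then $S$ and $M(t)=\mathbb EN(t)$ are deterministic functions.

By the quantile transformation, we may also assume that $p_i\ge U_i$ for $i\in\mathcal H_0$, where the $U_i$ are independent and uniform on $(0,1)$. Their counting function $Z(t)=\#\{i\in\mathcal H_0:U_i\le t\}$ satisfies $V\le Z$.

### 2.2 Confidence bands and localization

Define a third functional,
$$\lambda_j(K)=\min\{\lambda\in\mathbb T:m-K(\lambda)-j\Delta\le(1-\lambda)\nu_j(K)\}.$$
The set is nonempty, since it contains any minimizer in the definition of $\nu_j(K)$. If $\max_{\mathbb T}|K-K'|\le\Delta$ and $j\in\{0,1\}$, the definitions give successively
$$\nu_j(K)\le\nu_{j+1}(K'),\qquad s_{j+1}(K')\le s_j(K),\qquad\lambda_{j+1}(K')\le\lambda_j(K).\tag{2}$$

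Put $s^\circ=s_1(M)$ and $\lambda^\circ=\lambda_1(M)$. These points are unknown but deterministic. Let $\Omega$ be the event that, for all $t\in\mathbb T$,
$$|N(t)-M(t)|\le\Delta,\qquad Z(t)\le u(m_0t),\qquad Z(t)-Z(s^\circ)\le u(m_0(t-s^\circ))\ \text{ if }t\ge s^\circ.$$
For each $t$, Hoeffding's inequality bounds the failure probability of the first condition by $2e^{-x}$. By Bernstein's inequality, a binomial variable with mean $y$ exceeds $u(y)$ with probability at most $e^{-x}$. Hence
$$\mathbb P(\Omega^c)\le4me^{-x}=\varepsilon.$$

On $\Omega$, we have $m-N(\lambda)+\Delta\ge m-M(\lambda)\ge m_0(1-\lambda)$ for $\lambda\in\mathbb T$. Together with (2), this gives
$$m_0\le\nu_0,\qquad s_2\le s^\circ\le s_0,\qquad\lambda_2\le\lambda^\circ\le\lambda_0.\tag{3}$$
On $\Omega$, we also have
$$V(s_0)\le\gamma N(s_0).\tag{4}$$
Indeed, either $s_0=0$ and $V(0)=0$, or $V(s_0)\le u(\nu_0s_0)\le\gamma N(s_0)$.

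### 2.3 Model assumptions for the study of power

Sections 4 and 5 use the two-group model, with $m\to\infty$. The pairs formed by a hypothesis's status and its $p$-value are i.i.d. With probability $\pi_0\in(\gamma,1)$, the hypothesis is null and its $p$-value is uniform. Otherwise the $p$-value has distribution function $F$. Put
$$G(t)=\pi_0t+(1-\pi_0)F(t),\qquad\varphi(t)=\pi_0t-\gamma G(t).$$

**(M)** The function $F$ is continuous and concave on $[0,1]$, with $F(0)=0$, $F'(0+)=\infty$ and $F'(1-)=0$. It is differentiable and strictly concave near the zero $\tau\in(0,1)$ of $\varphi$.

This zero exists and is unique, because $\varphi$ is convex, $\varphi(0)=0$, $\varphi'(0+)=-\infty$ and $\varphi(1)>0$. One-sided Gaussian tests with any positive shift satisfy (M).

Let $g$ be the nonincreasing density of $G$, let $\Phi$ be the standard normal distribution function, and put
$$z=\Phi^{-1}(1-\alpha),\qquad q=\frac{\pi_0}{g(\tau)},\qquad\kappa=q-\gamma,$$
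$$\lambda_*=\min\{\lambda:F(\lambda)=1\},\qquad\sigma^2=\pi_0\tau\Big(1+\frac{\tau}{1-\lambda_*}\Big)\in(0,\infty].$$
We have $\kappa=\varphi'(\tau)/g(\tau)>0$. Strict concavity near $\tau$ gives $\tau<\lambda_*$ and $q<1$. Section 4.3 uses one further assumption.

**(T)** We have $\lambda_*<1$, and $1-F(\lambda)\ge c(\lambda_*-\lambda)^\beta$ on $[0,\lambda_*]$ for some $c,\beta>0$.

We abbreviate "with probability tending to one" to w.h.p. By Donsker's theorem, $(N(t)-mG(t))/\sqrt m$ and $(V(t)-m\pi_0t)/\sqrt m$ are uniformly $O_P(1)$ and asymptotically equicontinuous. In particular, for fixed $H$ and uniformly on $J_H=\{t:|t-\tau|\le H/\sqrt m\}$,
$$N(t)=N(\tau)+mg(\tau)(t-\tau)+o_P(\sqrt m),\qquad V(t)=V(\tau)+m\pi_0(t-\tau)+o_P(\sqrt m).\tag{5}$$

Our benchmark is the number of rejections of an oracle that chooses its threshold knowing $\mathcal H_0$:
$$L=\max\{N(t):t\in[0,1],\ V(t)\le\gamma N(t)\}.$$
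Appendix B shows that
$$L=L^\circ+o_P(\sqrt m),\qquad L^\circ=N(\tau)+\frac{\gamma N(\tau)-V(\tau)}{\kappa}.\tag{6}$$
Thus $L/m\to G(\tau)$ in probability.

## 3 FDP control

### 3.1 The level left unused by the step-down procedure

As in [12, 18], consider the deterministic index
$$\ell^*=\min\{1\le\ell\le m:S(t_\ell)\le\ell-k_\ell\},$$
with $\ell^*=m+1$ if the set is empty. We always have $N(t_{\hat\ell})=\hat\ell$. If $1\le\hat\ell<\ell^*$, it follows that $V(t_{\hat\ell})\le k_{\hat\ell}-1\le\gamma\hat\ell$. Therefore
$$\hat\ell<\ell^*\ \Longrightarrow\ \mathrm{FDP}(R^Q)\le\gamma.\tag{7}$$

Suppose that $\ell^*=\ell\le m$, and write $k=k_\ell$. If $\ell\ge2$, minimality gives
$$\ell-k_{\ell-1}\le S(t_{\ell-1})\le S(t_\ell)\le\ell-k.$$
So $k_{\ell-1}=k$, $S(t_\ell)=\ell-k$ and $m_0\le n_\ell$. These three facts also hold for $\ell=1$.

Add $n_\ell-m_0$ independent uniform variables to the $U_i$, and let $Z^+$ be the resulting counting function. Since $n_\ell\ge k$, we have $\mathbb P(Z^+(t_\ell)\ge k)=\alpha$. On $\{\hat\ell\ge\ell\}$,
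$$Z^+(t_{\ell-j})\ge N(t_{\ell-j})-S(t_\ell)\ge k-j,\qquad 0\le j<\ell.\tag{8}$$

The classical proof uses (8) for $j=0$ only. If $k\ge3$, then $\ell\in\mathcal I$, and we can use $j\in\{1,2\}$ as well. The event
$$\{Z^+(t_\ell)=k,\ Z^+(t_{\ell-j})<k-j\}$$
is contained in $\{Z^+(t_\ell)\ge k\}$ and, by (8), is disjoint from $\{\hat\ell\ge\ell\}$. Given $Z^+(t_\ell)=k$, the number of points in $(t_{\ell-j},t_\ell]$ is $\mathcal B(k,1-t_{\ell-j}/t_\ell)$. For the better choice of $j$, the displayed event therefore has probability $e_\ell\ge\varepsilon$. We have shown the following.

**Lemma 3.1.** *We always have $\mathbb P(\hat\ell\ge\ell^*)\le\alpha$. If $\gamma\ell^*\ge2$, then $\mathbb P(\hat\ell\ge\ell^*)\le\alpha-\varepsilon$.*

### 3.2 Enlarging the rejection set

Consider the deterministic counterpart of (C):
$$\exists\,\ell\in\{1,\dots,m\},\ t\in\mathbb T:\quad t_\ell\le t\le s^\circ\ \text{ and }\ M(t)+\Delta<\ell.\tag{C°}$$
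By (3), on $\Omega$, condition (C) implies (C°). We now distinguish three cases. Which one applies is not random, so each may use the whole level $\alpha$.

*Case 1: $\gamma\ell^*<2$.* On $\{\hat\ell<\ell^*\}$, the algorithm stops at Step 1 and (7) applies. The error probability is at most $\alpha$, by Lemma 3.1.

*Case 2: $\gamma\ell^*\ge2$ and (C°) fails.* On $\Omega$, condition (C) fails, so the output has threshold $t_{\hat\ell}$ or $s_0$. On $\Omega\cap\{\hat\ell<\ell^*\}$, both thresholds give an FDP of at most $\gamma$, by (4) and (7). Lemma 3.1 bounds the error probability by $\varepsilon+(\alpha-\varepsilon)$.

*Case 3: $\gamma\ell^*\ge2$ and (C°) holds for a pair $(\ell,t)$.* If the algorithm stops at Step 1, then $\hat\ell<\ell^*$ and (7) applies. On $\Omega$, we have $N(t_\ell)\le N(t)<\ell$. Hence $\hat\ell<\ell$ and
$$t_{\hat\ell}\le t_\ell\le s^\circ\le s_0.$$
Thus $R^+$ has threshold $s_0$, and its FDP is at most $\gamma$ by (4). An error can therefore occur only on $\Omega^c\cup\{\mathrm{FDP}(R')>\gamma\}$. Constant non-null $p$-values are allowed by (I), so this event has probability at most $\varepsilon+(\alpha-\varepsilon)$.

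Every output of the algorithm contains $R^Q$. This proves our main finite-sample result.

**Theorem 3.2.** *Let $m\ge2$, let $\alpha,\gamma\in(0,1)$, and let $R'$ be any procedure valid at level $\alpha-\varepsilon$. Then $R^\star\supset R^Q$ for every vector of $p$-values, and under (I),*
$$\mathbb P(\mathrm{FDP}(R^\star)>\gamma)\le\alpha.$$

### 3.3 A negative-binomial auxiliary procedure

Let $0\le s\le\lambda<1$, and let $w\ge0$ be an integer. Consider independent trials with success probability $s/(s+1-\lambda)$. Define $b(s,\lambda,w)$ as the $(1-\alpha+2\varepsilon)$-quantile of the number of successes before failure number $w+1$. Put $b=\infty$ if $s>\lambda$. The function $b$ is nondecreasing in $w$.

For deterministic $s\le\lambda$, let $X=Z(s)$ and $W=m_0-Z(\lambda)$. Given $X+W$, the variable $X$ is binomial with the above success probability. At least $v$ successes precede failure number $w+1$ exactly when the first $v+w$ trials contain at least $v$ successes. So $X>b(s,\lambda,W)$ implies that the conditional upper-tail $p$-value of $X$ is at most $\alpha-2\varepsilon$. Since $W\le m-N(\lambda)$, we get
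$$\mathbb P\big(Z(s)>b(s,\lambda,m-N(\lambda))\big)\le\alpha-2\varepsilon.\tag{9}$$
This is trivially true for $s>\lambda$ too.

Write $\bar\lambda=\lambda+(1-\lambda)/\log(m+1)$, which is below 1 for $\lambda<1$. Let
$$\mathcal A=\{(s,\lambda)\in\mathbb T^2:s_2\le s\le s_0,\ \lambda_2\le\lambda\le\lambda_0\}.$$
This set is nonempty by (2). For $t\ge s_0$, define
$$\overline V(t)=\max_{(s,\lambda)\in\mathcal A}\Big\{b\big(s,\bar\lambda,m-N(\bar\lambda)\big)+u\big(\nu_0(t-s)\big)\Big\}.$$
Finally, let
$$R^B=\{i:p_i\le T^B\},\qquad T^B=\max\{t\in\mathbb T:t\ge s_0,\ \overline V(t)\le\gamma N(t)\}.$$
Computing $T^B$ takes $O(m^2)$ evaluations of $b$ and $u$.

Apply (9) at the single deterministic pair $(s^\circ,\overline{\lambda^\circ})$. On $\Omega$, (3) gives $(s^\circ,\lambda^\circ)\in\mathcal A$. So, with probability at least $1-\alpha+\varepsilon$, every grid point $t\ge s_0$ satisfies
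$$V(t)\le Z(s^\circ)+u\big(m_0(t-s^\circ)\big)\le\overline V(t).$$
On this event $\mathrm{FDP}(R^B)\le\gamma$, which gives the next statement.

**Proposition 3.3.** *The procedure $R^B$ is valid at level $\alpha-\varepsilon$. Hence Theorem 3.2 applies with $R'=R^B$.*

## 4 Power

Assumption (M) is in force throughout Sections 4 and 5.

### 4.1 Step-down procedures

Put
$$\mathcal U=\{t\in(0,1):\gamma G(t)(1-t)<t(1-G(t))\},\qquad\tau_Q=\inf\mathcal U.$$
The open set $\mathcal U$ contains $\tau$, because $\gamma G(\tau)=\pi_0\tau$ and $1-G(\tau)>\pi_0(1-\tau)$. Since $G(t)/t\to\infty$ at zero, we have $0<\tau_Q<\tau$.

For each $m$, take a valid step-down procedure $R$ with deterministic nondecreasing critical values. Fix $t\in\mathcal U$ and put $\pi=(1-G(t))/(1-t)$. Then $1-\pi=G(t)-\pi t<(1-\gamma)G(t)$. Choose $\pi'\in(0,\pi)$ with
$$1-\pi'<(1-\gamma)G(t).$$
Let $\mathbf p'$ consist of $\lfloor\pi'm\rfloor$ independent uniform null $p$-values, with all the others non-null and equal to zero. Its empirical distribution function converges uniformly to $s\mapsto1-\pi'(1-s)$. By concavity, $G(s)\le1-\pi(1-s)$ on $[0,t]$. So this limit exceeds $G$ by at least $(\pi-\pi')(1-t)$ on $[0,t]$.

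Suppose that $\mathbb P(|R|\ge N(t))$ does not tend to zero in the two-group model. Along a subsequence, there are then deterministic vectors $\mathbf v$ whose counting functions satisfy $\|N_{\mathbf v}/m-G\|_\infty\to0$ and $|R(\mathbf v)|\ge N_{\mathbf v}(t)$. W.h.p., the order statistics satisfy $p'_{(\ell)}\le v_{(\ell)}$ for all $\ell\le N_{\mathbf v}(t)$. Hence $|R(\mathbf p')|\ge N_{\mathbf v}(t)$, and w.h.p.
$$\mathrm{FDP}(R(\mathbf p'))\ge1-\frac{1-\pi'}{G(t)}-o(1)>\gamma.$$
This contradicts validity. Letting $t$ decrease to $\tau_Q$ within $\mathcal U$ yields the following bound.

**Proposition 4.1.** *Every sequence of valid step-down procedures with deterministic nondecreasing critical values, including $R^Q$, satisfies*
$$|R|\le mG(\tau_Q)+o_P(m),\qquad\text{where } G(\tau_Q)<G(\tau).$$

The curve defining $\mathcal U$ is the asymptotically optimal rejection curve of Finner, Dickhaus and Roters [5], who proved related results for the false discovery rate. The proposition shows that recalibrating the critical values in [18] cannot close the gap to the oracle.

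### 4.2 First-order power of the enlarged procedure

Since $1-G(\lambda)\ge\pi_0(1-\lambda)$ and $\Delta/\sqrt m\to\infty$, w.h.p.
$$\nu_j\ge m\pi_0+\Delta/2.\tag{10}$$
For each fixed $\lambda<1$, we also have $\nu_j/m\le(1-G(\lambda))/(1-\lambda)+o_P(1)$. The ratio on the right tends to $\pi_0$ as $\lambda\to1$. Hence $\nu_j/m\to\pi_0$ in probability.

The inequality defining $s_j$ reads $m\varphi(t)+r_j(t)\le0$, where
$$r_j(t)=(\nu_j-m\pi_0)t+\sqrt{2x\nu_jt}+x/3+\gamma j\Delta-\gamma(N(t)-mG(t)).\tag{11}$$
We have $\sup|r_j|=o_P(m)$. As $\varphi$ is negative on $(0,\tau)$ and positive on $(\tau,1]$, it follows that $s_j\to\tau$ in probability.

Next, $t_1\ge\alpha/m$ and $F'(0+)=\infty$, so $N(t_1)\to\infty$ in probability. Since $\hat\ell\ge N(t_1)$, the algorithm passes Step 1 w.h.p.

To check (C), choose $t\in\mathcal U\cap(0,\tau)$ and let $y=t/(\gamma+(1-\gamma)t)\in(0,1)$. The condition $t\in\mathcal U$ is equivalent to $G(t)<y$. For $\ell=\lceil ym\rceil$, the law of large numbers gives
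$$t_\ell\to\frac{\gamma y}{1-(1-\gamma)y}=t.$$
At the grid point $t'=\lceil mt_\ell\rceil/m$, we have $(N(t')+2\Delta)/m\to G(t)<y$ in probability, and $t'\le s_2$ w.h.p. So (C) holds w.h.p. If $R'$ is a thresholding procedure, then $R'$ and $R^+$ are nested, and under (C) Step 3 returns the larger one. We obtain the following.

**Theorem 4.2.** *Under (M), for any auxiliary procedure $R'$,*
$$|R^\star|\ge mG(\tau)-o_P(m)=L-o_P(m).$$
*In particular, $|R^\star\setminus R^Q|\ge m\big(G(\tau)-G(\tau_Q)\big)-o_P(m)$. If $R'$ is a thresholding procedure, then also $\mathbb P(R^\star\supset R')\to1$.*

**Example 4.3 (Size of the gain).** Take $\pi_0=1/2$, $\gamma=0.1$ and $F(t)=(2t)^\theta\wedge1$, with $\theta\in[1/2,1)$. Both (M) and (T) hold. Here $F(\tau)/\tau=9$ and $\tau\le2/81$. Also,
$$G(\tau_Q)/\tau_Q=1/(0.1+0.9\tau_Q)\ge8,$$
so $F(\tau_Q)/\tau_Q\ge15$. It follows that
$$G(\tau)/G(\tau_Q)\ge(5/3)^{\theta/(1-\theta)},$$
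which is unbounded as $\theta\to1$.

For a finite illustration, take $\theta=1/2$, $\alpha=0.05$, $m=10^6$ and the data $p_i=G^{-1}(i/m)$. At $\ell=60{,}000$ we have $t_\ell\le k_\ell/n_\ell<0.00635$ and $N(0.00635)<60{,}000$. So $R^Q$ makes fewer than $60{,}000$ rejections.

On the same data, $N(t_1)\ge20$, so Step 1 is passed. Bound (1) gives $x\le124$, and taking $\lambda=1/2$ gives $\nu_0\le515{,}750$. Then $u(0.016\,\nu_0)<9725<\gamma N(0.016)$. So $R^\star$ makes at least $N(0.016)>97{,}000$ rejections.

### 4.3 Second-order power

Assume now (T) as well, and take $R'=R^B$. We first locate the set $\mathcal A$, and then expand $\overline V$ near $\tau$.

*The range of $s$.* Let $\lambda^+=\lceil m\lambda_*\rceil/m$. Since $F(\lambda^+)=1$,
$$m-N(\lambda^+)=m\pi_0(1-\lambda^+)+O_P(\sqrt m).\tag{12}$$
With (10), this gives $\nu_j=m\pi_0+O_P(\Delta)$, and so $\sup|r_j|=O_P(\Delta)$. As $\varphi'(\tau)>0$, we obtain $s_j=\tau+O_P(\Delta/m)$.

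By (10) and (11), $r_0(s_0)\ge2\Delta\sqrt{\pi_0s_0}-O_P(\sqrt m)$. Convexity gives $m\varphi'(\tau)(s_0-\tau)\le m\varphi(s_0)\le-r_0(s_0)$ w.h.p. Hence
$$\sqrt m\,(\tau-s_0)\to\infty\quad\text{in probability}.\tag{13}$$

*The range of $\lambda$.* By (10) and (12), $\lambda_0\le\lambda^+$ w.h.p. The inequality defining $\lambda_2$ gives $m(1-F(\lambda_2))=O_P(\Delta)$. By (T),
$$(\lambda_*-\lambda_2)_+=O_P\big((\Delta/m)^{1/\beta}\big)=o_P(1/\log m).$$
Therefore, w.h.p., every $(s,\lambda)\in\mathcal A$ satisfies $\lambda_*\le\bar\lambda\le\lambda_*+2/\log m$.

*Expansion of $\overline V$.* Put $\hat m_0=(m-N(\lambda_*))/(1-\lambda_*)$, so that $\hat m_0=m\pi_0+O_P(\sqrt m)$. By equicontinuity, uniformly on $\mathcal A$,
$$\frac{m-N(\bar\lambda)}{1-\bar\lambda}=\hat m_0+o_P(\sqrt m).$$
The variable defining $b(s,\lambda,w)$ is a sum of $w+1$ independent geometric variables, each with mean $\mu=s/(1-\lambda)$ and variance $\mu(1+\mu)$. The Berry–Esseen theorem applies uniformly for $(s,\lambda)$ near $(\tau,\lambda_*)$, and $\varepsilon\to0$. Thus, uniformly on $\mathcal A$,
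$$b\big(s,\bar\lambda,m-N(\bar\lambda)\big)=A+m\pi_0(s-\tau)+o_P(\sqrt m),\qquad A=\tau\hat m_0+z\sigma\sqrt m.$$

By (10), w.h.p. $u(\nu_0(t-s))\ge m\pi_0(t-s)$ for all $t\ge s$. When $t\in J_H$ and $s\in[s_2,s_0]$, we have $t-s=O_P(\Delta/m)$. The difference between the two sides is then
$$O_P\big(\Delta^2/m+\sqrt{x\Delta}+x\big)=o_P(\sqrt m).$$
Consequently
$$\overline V(t)\ge A+m\pi_0(t-\tau)-o_P(\sqrt m)$$
uniformly for $t\ge s_0$, with equality up to $o_P(\sqrt m)$ uniformly on each $J_H$.

*The final threshold.* In view of (13), Lemma B.1 applies to $\overline V$ on $\mathbb T\cap[s_0,1]$. In particular, $T^B\ge s_0$ w.h.p. Condition (C) implies $t_{\hat\ell}\le s_0$, so $R^\star=R^B$ w.h.p. The lemma, (5) and (6) now give
$$L-|R^\star|=\frac{A-V(\tau)}{\kappa}+o_P(\sqrt m),\qquad V(T^B)-\gamma N(T^B)=V(\tau)-A+o_P(\sqrt m).$$
Finally, almost surely,
$$A-V(\tau)=z\sigma\sqrt m+\sum_{i=1}^m\mathbf 1\{i\in\mathcal H_0\}\Big(\frac{\tau\,\mathbf 1\{p_i>\lambda_*\}}{1-\lambda_*}-\mathbf 1\{p_i\le\tau\}\Big).$$
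The summands are i.i.d. and centered, with variance $\sigma^2$. The central limit theorem completes the proof of the next result.

**Theorem 4.4.** *Under (M) and (T), the procedure $R^\star$ with $R'=R^B$ satisfies*
$$\frac{L-|R^\star|}{\sqrt m}\ \xrightarrow{\ d\ }\ \mathcal N\Big(\frac{z\sigma}{\kappa},\frac{\sigma^2}{\kappa^2}\Big),\qquad\mathbb P(\mathrm{FDP}(R^\star)>\gamma)\to\alpha.$$

## 5 Optimality among all valid procedures

For each $m$, let $R$ be any procedure valid at level $\alpha$. It need not be a thresholding procedure, and it may be designed for the true $(\pi_0,F)$. We assume (M) only.

### 5.1 Arbitrary rejection sets

We first show that
$$|R\cap\mathcal H_0|-q|R|\ \ge\ V(\tau)-qN(\tau)-o_P(\sqrt m).\tag{14}$$
Put $d_i=\mathbf 1\{i\in R\}-\mathbf 1\{p_i\le\tau\}$ and $q_i=\pi_0/g(p_i)$. We must bound
$$D=\sum_i d_i(\mathbf 1\{i\in\mathcal H_0\}-q)$$
from below. Given the $p$-values, the null indicators are independent with means $q_i$. Since $g$ is nonincreasing, $D$ has conditional mean $B=\sum_i|d_i|\,|q_i-q|$. Its conditional variance is at most $\sum_i|d_i|$. So $D=B+\xi(\sum_i|d_i|)^{1/2}$, with $\mathbb E\xi^2\le1$.

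For $\rho>0$, let $N_\rho=\#\{i:|q_i-q|\le\rho\}$. Then $\sum_i|d_i|\le B/\rho+N_\rho$, and
$$D\ge B-|\xi|\sqrt{B/\rho}-|\xi|\sqrt{N_\rho}\ge-\frac{\xi^2}{4\rho}-|\xi|\sqrt{N_\rho}.$$
The ratio $N_\rho/m$ converges to $\mathbb P(|q_1-q|\le\rho)$. By strict concavity near $\tau$, this probability tends to zero with $\rho$. This proves (14).

Fix $\zeta>0$ and let $E_m=\{|R|\ge L^\circ+\zeta\sqrt m\}$. Inequality (14) can be rewritten as
$$|R\cap\mathcal H_0|-\gamma|R|\ge\kappa(|R|-L^\circ)-o_P(\sqrt m).$$
Hence
$$\mathbb P\big(E_m\cap\{\mathrm{FDP}(R)\le\gamma\}\big)\to0.\tag{15}$$

### 5.2 A two-point comparison

Fix $y\ge0$ and $\lambda\in(\tau,\lambda_*)$. Set
$$a=\kappa(y+2\zeta),\qquad\delta=\frac{a}{\pi_0\tau\sqrt m},\qquad\eta=\frac{\delta\tau}{\tau+1-\lambda},\qquad h=g-\pi_0.$$
Under $\mathbb P$, one observation has null sub-density $\pi_0$ and non-null sub-density $h$. Define two other i.i.d. laws by the following pairs of null and non-null sub-densities.

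| | $[0,\tau]$ | $(\tau,\lambda]$ | $(\lambda,1]$ |
|---|---|---|---|
| $\mathbb P'$ | $(\pi_0(1+\delta),\,h-\pi_0\delta)$ | $(\pi_0,\,h)$ | $(\pi_0,\,h)$ |
| $\mathbb Q$ | $(\pi_0(1+\eta),\,h-\pi_0\delta)$ | $(\pi_0(1+\eta),\,h-\pi_0\eta)$ | $(\pi_0(1+\eta),\,h)$ |

Both rows have total mass one. Their entries are nonnegative for large $m$, because $h$ is bounded away from zero on $(0,\lambda]$. The constants $\tau$ and $\kappa$ in the definition of $E_m$ keep their original values.

*The law $\mathbb Q$.* Given $\mathcal H_0$, the $p$-values are independent and the nulls are uniform. Validity therefore gives $\mathbb Q(\mathrm{FDP}(R)>\gamma)\le\alpha$. The likelihood ratio of $\mathbb Q$ to $\mathbb P$ for one observation is uniformly $1+O(m^{-1/2})$. So the product likelihood ratio has bounded second moment, and $\mathbb Q$ is contiguous to $\mathbb P$. By (15),
$$\limsup_m\mathbb Q(E_m)\le\alpha.\tag{16}$$

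*The law $\mathbb P'$.* Starting from $\mathbb P$, relabel each non-null with $p_i\le\tau$ as null, independently with probability $\pi_0\delta/h(p_i)$. The result has law $\mathbb P'$. This operation leaves $R$ and $N$ unchanged and increases $V(\tau)$ by $a\sqrt m+o_P(\sqrt m)$. It thus lowers $L^\circ$ by $(y+2\zeta)\sqrt m+o_P(\sqrt m)$. By (6),
$$\mathbb P(L-|R|\le y\sqrt m)\le\mathbb P'(E_m)+o(1).\tag{17}$$

*Testing $\mathbb Q$ against $\mathbb P'$.* The event $E_m$ depends only on the $p$-values and on the statuses of those in $[0,\tau]$. For one such reduced observation, $d\mathbb Q/d\mathbb P'=1+\psi_m$. Here $\psi_m$ equals $(\eta-\delta)/(1+\delta)$ for a null in $[0,\tau]$, equals $\pi_0\eta/g$ on $(\lambda,1]$, and vanishes otherwise.

Thus $\sup|\psi_m|=O(m^{-1/2})$, and $m\,\mathbb E'\psi_m^2$ has a limit $v^2>0$. Since $g\ge\pi_0$,
$$v^2\le m\pi_0\big[\tau(\delta-\eta)^2+(1-\lambda)\eta^2\big]=\frac{a^2}{\sigma_\lambda^2},\qquad\sigma_\lambda^2=\pi_0\tau\Big(1+\frac\tau{1-\lambda}\Big).$$
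By a Taylor expansion and the central limit theorem, the log-likelihood ratio of the reduced sample converges under $\mathbb P'$ to $\mathcal N(-v^2/2,v^2)$. By Le Cam's third lemma [20, Chapter 6], it converges under $\mathbb Q$ to $\mathcal N(v^2/2,v^2)$. The Neyman–Pearson lemma and (16) give
$$\limsup_m\mathbb P'(E_m)\le\Phi(v-z)\le\Phi(a/\sigma_\lambda-z).$$
We combine this with (17), and let $\zeta\downarrow0$ and $\lambda\uparrow\lambda_*$. Together with Theorem 4.4, this establishes the following.

**Theorem 5.1.** *Under (M), every sequence of procedures valid at level $\alpha$ satisfies, for all $y\ge0$,*
$$\limsup_{m\to\infty}\mathbb P\big(L-|R|\le y\sqrt m\big)\le\Phi\Big(\frac{\kappa y}{\sigma}-z\Big).$$
*If (T) also holds, then $R^\star$ with $R'=R^B$ attains this bound for every $y\ge0$.*

So the requirement of containing $R^Q$ costs nothing, even at second order. When $\lambda_*=1$, the bound equals $\alpha$ for every $y$, and no valid procedure has a loss of order $O_P(\sqrt m)$.

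**Remark 5.2 (True discoveries).** By (14),
$$|R\setminus\mathcal H_0|\le(1-q)|R|+qN(\tau)-V(\tau)+o_P(\sqrt m).$$
By (5), equality holds for thresholds $\tau+O_P(m^{-1/2})$, and hence for the oracle and for the procedure of Theorem 4.4. Theorems 4.4 and 5.1 therefore also hold for the loss in true discoveries, with $\kappa$ replaced by $\kappa/(1-q)$.

## 6 Discussion

### 6.1 Role of the assumptions

Validity and the inclusion $R^\star\supset R^Q$ use neither (M) nor (T). They allow conservative, discrete and differently distributed null $p$-values, and arbitrary dependence among the non-nulls.

In (M), the condition $F'(1-)=0$ is the usual identifiability convention for $\pi_0$; see [7]. The condition $F'(0+)=\infty$ cannot be removed for any valid $R\supset R^Q$. Under the uniform global null, $\mathbb P(R^Q\ne\emptyset)=\alpha$. So $R$ must be empty almost everywhere on $\{\min_ip_i>t_1\}$. If $g(0+)<\infty$, this event has limiting probability $(1-\alpha)^{g(0+)}>0$ in the two-group model.

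### 6.2 Relation to previous work

The binomial step-down method has been extended to known dependence by Delattre and Roquain [3], and to heterogeneous null distributions by Döhler and Roquain [4]. For uniform nulls, the strongest procedures in [4] reduce to that of [10], so $R^\star$ contains them.

Estimating $m_0$ for FDP inference is not new; see Genovese and Wasserman [7] and Ge and Li [6]. The quantity $\nu_0$ is a confidence version of Storey's estimator [19], of the type studied in [7, 14]. The threshold $s_0$ comes from an adaptive envelope similar to those of Meah, Blanchard and Roquain [13]. Such envelopes can already reach the first-order limit in Theorem 4.2, but they do not guarantee the rejections of $R^Q$. Basu et al. [1] study optimal ranking for the same error rate through an oracle that knows the two-group model. To our knowledge, the inclusion in Theorem 3.2 combined with oracle power, and its compatibility with the sharp bound of Theorem 5.1, have not been obtained before.

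Goeman, Hemerik and Solari [9] relate admissibility of FDP bounds to closed testing and to exhaustion of the level. For the false discovery rate, Goeman [8] and Ramdas [17] give uniform improvements of the Benjamini–Hochberg procedure. The latter spends the unused error budget of a baseline procedure, as our Step 2 does. Here that budget comes from Lemma 3.1, and Step 3 then transfers almost the whole level to another procedure.

Maximizing over $\mathcal A$ follows the idea of Berger and Boos [2] and the localization of Zrnic and Fithian [21]. Negative-binomial bounds on false discoveries appear in Janson and Su [11]. Expansions like that of Appendix B are developed in [7, 15]. Nguyen and Matias [16] computed the information bound for estimating $\pi_0$, with the same distinction between $\lambda_*<1$ and $\lambda_*=1$.

### 6.3 Conclusion

The quantile-binomial procedure can be enlarged, under its own assumptions, to a procedure that is optimal at first order under (M) and at second order under (M) and (T). These optimality statements concern fixed models as $m\to\infty$. The constants in the bands have not been optimized, and for small $m$ the two procedures may coincide. We do not claim finite-sample admissibility, and we do not address the question of dependent test statistics raised in [18].

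## Appendix A. A lower bound on the unused level

**Lemma A.1.** *Let $a_0=\alpha\wedge(1-\alpha)$. Then $e_\ell\ge a_0^4/(m+1)^7$ for every $\ell\in\mathcal I$. Consequently, (1) holds.*

*Proof.* Write $n=n_\ell$, $k=k_\ell$, $t=t_\ell$ and $s=t_{\ell-2}$. We have $\mathbb P(\mathcal B(n,t)\ge k)=\alpha$. By unimodality, a binomial point probability is the largest term in at least one of the two tails starting at that point. For $j\in\{k-1,k\}$, both tails have mass at least $a_0$, so
$$\mathbb P(\mathcal B(n,t)=j)\ge\frac{a_0}{n+1}.\tag{18}$$

We claim that $\mathbb P(\mathcal B(n+1,s)\ge k)\le\alpha$. If $k_{\ell-2}=k$, this follows from $n_{\ell-2}\ge n_{\ell-1}=n+1$. Otherwise $k_{\ell-2}=k-1$ and $n_{\ell-2}\ge n$, so
$$\mathbb P(\mathcal B(n+1,s)\ge k)\le\mathbb P(\mathcal B(n,s)\ge k-1)\le\alpha.$$

On the other hand,
$$\mathbb P(\mathcal B(n+1,t)\ge k)=\alpha+t\,\mathbb P(\mathcal B(n,t)=k-1)\ge\alpha+\frac{ta_0}{n+1}.$$
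This tail probability is $(n+1)$-Lipschitz in the success probability. Hence $1-s/t\ge a_0/(n+1)^2$. Since $k\ge3$,
$$\mathbb P(\mathcal B(k,1-s/t)>2)\ge(1-s/t)^3\ge\frac{a_0^3}{(n+1)^6}.$$
Multiply by (18) for $j=k$, and use $n\le m$. The number $\alpha/(2m)$ satisfies the same lower bound, which gives (1). ∎

## Appendix B. Expansion of a crossing point

**Lemma B.1.** *Assume (M). Let $Y$ be a random function on a random set $\mathcal D\subset[0,1]$, and let $A=m\pi_0\tau+O_P(\sqrt m)$. Suppose that:*

1. *$Y(t)\ge m\pi_0t-O_P(\sqrt m)$ uniformly on $\mathcal D$;*
2. *for each fixed $H$, w.h.p. $\mathbb T\cap J_H\subset\mathcal D$, and $Y(t)=A+m\pi_0(t-\tau)+o_P(\sqrt m)$ uniformly on $\mathcal D\cap J_H$.*

*Then $T=\sup\{t\in\mathcal D:Y(t)\le\gamma N(t)\}$ satisfies*
$$T=\tau+\frac{\gamma N(\tau)-A}{\kappa mg(\tau)}+o_P(m^{-1/2}),\qquad N(T)=N(\tau)+\frac{\gamma N(\tau)-A}\kappa+o_P(\sqrt m).$$

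*Proof.* By condition 1, every $t$ in the defining set satisfies $m\varphi(t)\le O_P(\sqrt m)$, uniformly. Since $\varphi(t)\ge\varphi'(\tau)(t-\tau)$, we get $T\le\tau+O_P(m^{-1/2})$.

By condition 2 and (5), uniformly on $\mathcal D\cap J_H$,
$$Y(t)-\gamma N(t)=A-\gamma N(\tau)+\kappa mg(\tau)(t-\tau)+o_P(\sqrt m).$$
The affine function on the right has a positive slope of order $m$, and its zero is $\tau+O_P(m^{-1/2})$. The grid has mesh $1/m$. Taking $H$ arbitrarily large shows that $T$ is within $o_P(m^{-1/2})$ of this zero. The expansion of $N(T)$ follows from (5). ∎

For $Y=V$, $\mathcal D=[0,1]$ and $A=V(\tau)$, the two conditions hold by Section 2.3. The $p$-values are almost surely distinct, so $N(T)\in\{L,L+1\}$. This proves (6).
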